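# How Many Transport Maps Are Needed to Approximate Dynamic Time Warping?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast way to align two time series is to attach a probability measure to each and use the optimal transport map between the measures. Aldroubi et al. showed that one such map suffices when the series are exact time warps of each other. We determine how well this approach can approximate Dynamic Time Warping (DTW) in general. Each signal of $N+1$ samples receives a list of $L$ measures, depending arbitrarily on that signal alone. Every pair of measures is tried, and the DTW cost is minimized in a band of radius $w$ around each transport map. For signals with values in $\{0,1,2\}$, the best worst-case approximation factor is $\Theta(N/\ln 2L)$ when $1\le w\le cN/\ln 2L$, and it is $1$ when $w\ge CN/\ln 2L$. For real-valued signals the same holds, except that our upper bound for narrow bands assumes $L\ge N^2$. With narrow bands, a constant factor therefore requires $2^{\Omega(N)}$ maps. Among single maps, that of Aldroubi et al. is optimal up to a constant. The lower bound is unconditional and also covers random lists.

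## 1 Introduction

Nearest neighbor classification with DTW is a standard tool for time series whose timing varies between recordings. Its quadratic running time has motivated many cheaper ways of finding an alignment. We review three lines of work.

*Transport-based methods* process the two signals separately. Each signal is given a probability measure on the time axis, and equal quantiles are matched. Liu and Müller [2] build the measure from the area under the curve, and Chakraborty and Panaretos [3] use the density $|s'|/\|s'\|_1$. Aldroubi et al. [1] base their divergence $d_T$ on the latter density. They prove that $d_T$ vanishes on signals that are time warps of each other, and report accuracies strongly correlated with those of DTW. Their guarantees concern exact warps only. There is some reason to hope for more: two strings at edit distance $t$ can be stretched separately, using shared randomness, so that with constant probability they differ in $O(t^2)$ positions [4].

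*Dynamic programming methods* reduce the number of subproblems, for instance by searching near the diagonal [5] or near a coarse alignment [6]. Kuszmaul [7] observes that a narrow diagonal band can fail even at DTW distance zero. By other means he obtains, for polynomially bounded integer signals, a randomized $O(N^{1-\varepsilon})$-approximation in time $\widetilde O(N^{1+\varepsilon})$.

*Lower bounds* for approximating DTW are known in other models. Braverman et al. [8] show that estimating DTW within a factor $\alpha$ needs a one-way message of $\Omega(N/\alpha)$ bits. They match this up to polylogarithmic factors for alphabets of polynomial size and aspect ratio. Wang [9] proves conditional time lower bounds. Both papers constrain cheap paths by mixing long and short runs over three symbols, and we borrow this device. Neither bounds the number of transport maps needed when the best map is selected with full knowledge of both signals.

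In this article we ask how much the method of [1] can gain from better measures, from many measures per signal, and from refining each map by dynamic programming. We allow all three at once.

**Summary of contributions:**

- We construct three-valued signals that are time warps of each other apart from $O(\ln 2L)$ corrupted samples, yet for which every path within distance $cN/\ln 2L$ of any of the $L^2$ transport maps costs $\Omega(N)$. Theorem 3.2.1.
- We show that the map of [1], rounded to the grid, is an $O(N)$-approximation. Suitable lists attain $O(1+N/\ln 2L)$, for every $L$ on three-valued signals and for $L\ge N^2$ on real signals. Once the band radius exceeds $CN/\ln 2L$, the factor drops to $1$. Theorems 3.3.1, 3.3.2 and 4.1.
- We derive consequences for continuous DTW and for nearest neighbor classification. Corollaries 4.2 and 4.3.

These are worst-case results about alignments, scored by the DTW cost or its continuous analogue. The constants are not optimized.

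**Organization of the paper:** Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 proves them. The appendix collects elementary facts about transport curves.

**Keywords:** Dynamic Time Warping, Optimal Transport, Lower Bounds, Signal Classification.

## 2 Preliminaries

### 2.1 The DTW and CDTW divergences

A *signal* is a function $s:\{0,\dots,N\}\to\mathbb R$, extended to $[0,N]$ by linear interpolation. A *cell* is a point of $\{0,\dots,N\}^2$.

**Definition 2.1.1 (DTW).** A *warping path* $\gamma$ is a sequence of cells from $(0,0)$ to $(N,N)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. Its *cost* is $\sum_{(i,j)\in\gamma}|s(i)-\phi(j)|$, and $DTW(s,\phi)$ is the least cost of a warping path.

For functions on $[0,1]$, $CDTW(s,\phi)$ is the infimum of $\int_\Gamma|s(x)-\phi(y)|\,(dx+dy)$ over monotone curves $\Gamma$ from $(0,0)$ to $(1,1)$. The curves must satisfy regularity conditions [1], which polygonal curves do.

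The *atomic class* of $\phi$ consists of the signals $s$ with $s(x)=\phi(y)$ along such a curve, after rescaling time to $[0,1]$. In particular, it contains every $s$ with $DTW(s,\phi)=0$.

### 2.2 One-dimensional transport curves

For a probability measure $\mu$ on $[0,N]$, let
$$F_\mu(x)=\mu([0,x]),\qquad F_\mu^\dagger(u)=\inf\{x\in[0,N]:F_\mu(x)>u\},$$
with $\inf\emptyset=N$. The function $g=F_\nu^\dagger\circ F_\mu$ is non-decreasing. It is the optimal transport map from $\mu$ to $\nu$ when $\mu$ has no atoms.

**Definition 2.2.1.** The *transport curve* is the graph of $g$ with its jumps filled in:
$$\Gamma(\mu,\nu)=\{(x,y)\in[0,N]^2: g(x-)\le y\le g(x+)\},$$
where $g(0-)=0$ and $g(N+)=N$. A warping path *follows $\Gamma$ within $w$* if each of its cells is at $\ell_\infty$-distance at most $w$ from $\Gamma$.

We always take $w\ge1$, so such paths exist by Lemma 6.1(b). We write $\sigma_s$ for the measure used in [1], with density $|s'|/\|s'\|_1$. For constant $s$, we let $\sigma_s$ be uniform.

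**Computational cost:** The band of radius $w$ around $\Gamma$ has $O(Nw)$ cells. Given the band, dynamic programming finds the cheapest path in it in time $O(Nw)$.

## 3 List Rules and the Approximation Problem

### 3.1 Proposed model

**Definition 3.1.1.** An *$L$-list rule* $\mathcal L$ assigns to each signal $s$ a nonempty set $\mathcal L(s)$ of at most $L$ probability measures on $[0,N]$. The divergence $d_{\mathcal L,w}(s,\phi)$ is the least cost of a warping path that follows $\Gamma(\mu,\nu)$ within $w$, over all $\mu\in\mathcal L(s)$ and $\nu\in\mathcal L(\phi)$.

We assume no continuity, invariance or computability of the rule. Clearly $d_{\mathcal L,w}\ge DTW$. The rule $\mathcal L(s)=\{\sigma_s\}$ gives the alignment of [1], and the uniform measure gives the band of [5].

We compare maps by their DTW cost because the integral $\int|s-\phi\circ g|^2\sqrt{g'}$ that defines $d_T^2$ is unsuited to this purpose. Its infimum over increasing $g$ is zero for every pair of signals, since $\int\sqrt{g'}$ can be arbitrarily small.

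**Problem 3.1.2.** For $\Sigma\subseteq\mathbb R$, determine $\rho_\Sigma(N,L,w)$, the infimum of those $\alpha$ for which some $L$-list rule satisfies $d_{\mathcal L,w}\le\alpha\,DTW$ on all pairs of $\Sigma$-valued signals.

### 3.2 The lower bound

**Theorem 3.2.1 (Proof in Section 5.1).** *Let $k\ge1$ be an integer and $1\le w\le N/(30k)$. There are $\{0,1,2\}$-valued signals $s_p$ and $\phi_q$, indexed by $p,q\in\{0,1\}^k$, with the following properties.*

1. *For all $p,q$, we have $DTW(s_p,\phi_q)\le4k$. Moreover, changing at most $4k$ samples of $s_p$ puts it in the atomic class of $\phi_q$.*
2. *For every $L$-list rule, the fraction of pairs $(p,q)$ with $d_{\mathcal L,w}(s_p,\phi_q)\le N/12000$ is at most $L^2e^{-0.03k}$.*

The obstruction already appears for $k=1$. Whether a transport curve passes above or below a point $(u,v)$ is decided by comparing $F_\mu(u)$ with $F_\nu(v)$. We mark a time $u$ in each $s_p$ and a time $v$ in each $\phi_q$, in such a way that a cheap path passes above $(u,v)$ exactly when $p=q$. But equality of two bits cannot be decided by comparing a function of the first with a function of the second. Concatenating $k$ copies makes success exponentially rare.

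**Remark 3.2.2.** The signals do not depend on the rule. Suppose that the rule is random, with the randomness shared by both signals. By averaging, some fixed pair satisfies $d_{\mathcal L,w}(s_p,\phi_q)\le N/12000$ with probability at most $L^2e^{-0.03k}$.

### 3.3 Matching constructions

**Theorem 3.3.1 (One map; proof in Section 5.2).** *For $\mathcal L(s)=\{\sigma_s\}$ and all real signals, $d_{\mathcal L,1}\le(8N+10)\,DTW$.*

**Theorem 3.3.2 (Many maps; proof in Section 5.3).** *For each integer $k$ with $2\le k\le N$, there is an $L$-list rule on real signals with $L\le2^{31k}N$ and*
$$d_{\mathcal L,1}\le1200\,\frac Nk\,DTW.$$
*For signals with values in $\{0,\dots,R\}$, $R\ge1$, the same factor is attained with $L\le2^{31k}\log_2(2R)$.*

Guessing $k$ cells of an optimal path would take about $k\log(N/k)$ bits, which is too many to match the lower bound. Our lists instead guess $O(k)$ corrections to the cumulative variation of the signal, at a total cost of $O(k)$ bits.

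**Proposition 3.3.3 (Wide bands; proof in Section 5.4).** *For each integer $k\ge1$, there is a $4^k$-list rule with $d_{\mathcal L,w}=DTW$ whenever $w\ge2N/k$.*

## 4 The Optimal Factor and Classification with Corrupted Samples

The results of this section are proved in Section 5.5.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for $\Sigma=\mathbb R$ and for $\Sigma=\{0,\dots,R\}$ with $R\ge2$.*

1. *If $1\le w\le cN/\ln2L$, then $\rho_\Sigma(N,L,w)\ge cN/\ln 2L$.*
2. *In the same range of $w$, we have $\rho_\Sigma(N,L,w)\le CN/\ln2L$ in each of these cases:*
   - *$\Sigma=\{0,1,2\}$;*
   - *$\Sigma=\{0,\dots,R\}$ and $L\ge(\log_22R)^2$;*
   - *$\Sigma=\mathbb R$, and either $L=1$ or $L\ge N^2$.*
3. *If $w\ge CN/\ln2L$, then $\rho_\Sigma(N,L,w)=1$.*

For real signals and $1<L<N^2$, Theorem 3.3.1 still determines $\rho_{\mathbb R}$ for narrow bands up to a factor $O(\log N)$. We do not close this gap.

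With narrow bands, polynomially many maps thus improve on the map of [1] by at most a logarithmic factor. Reaching the factor $N^{1-\varepsilon}$ requires either $\ln2L\ge cN^\varepsilon$ or $w>cN/\ln 2L$. In both cases, searching the $L^2$ bands one at a time takes $\Omega(N^2)$ steps. The algorithm of [7] reaches that factor, up to a constant, in time $\widetilde O(N^{1+\varepsilon})$ on the same three-valued inputs.

In continuous time, the implication $CDTW=0\Rightarrow d_T=0$ of [1] rests on the transport map aligning exact warps perfectly. On bounded signals, no finite list has an approximate version of this property.

**Corollary 4.2.** *Assign at most $L$ probability measures on $[0,1]$ to each continuous piecewise linear function on $[0,1]$. For every $\varepsilon>0$, there are two such functions $s,\phi$, with values in $[0,2]$ and $O(\ln2L)$ pieces, such that $CDTW(s,\phi)\le\varepsilon$ while*
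$$\int_{\Gamma(\mu,\nu)}|s(x)-\phi(y)|\,(dx+dy)\ge10^{-4}$$
*for all measures $\mu$ assigned to $s$ and $\nu$ assigned to $\phi$.*

Finally, a few corrupted samples defeat classification from one training sample per class, for every rule that extends the one in [1].

**Corollary 4.3.** *Let $\mathcal L$ be an $L$-list rule on real signals with $\sigma_s\in\mathcal L(s)$ for all $s$. Let $k=\lceil100\ln2L\rceil$ and $1\le w\le N/(30k)$. There are training signals $\phi,\psi$ in different atomic classes, and a test signal $s$ that differs in at most $4k$ samples from a member of the class of $\phi$, such that*
$$DTW(s,\phi)\le4k,\qquad DTW(s,\psi)>\frac N{40000},\qquad d_{\mathcal L,w}(s,\psi)<d_{\mathcal L,w}(s,\phi).$$

## 5 Constructions and Proofs

### 5.1 The lower bound

*Proof of Theorem 3.2.1.*

**Step 1: The signals.** Put $r=\lfloor N/(15k)\rfloor$. Then $r\ge2$, $rk\ge N/30$ and $w<(r+1)/2$.

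We use four *blocks*. Each is a sequence of constant runs with values $1,0,1,\dots,0,1$. A *long* run has $r$ samples and a *short* run has one. The *marker* of a block is the midpoint of one specified long run.

| Block | Number of runs | Long runs | Short runs | Marker in run |
|---|---|---|---|---|
| $S_0$ | 13 | 1–5 | 6–13 | 5 |
| $S_1$ | 13 | 9–13 | 1–8 | 9 |
| $\Phi_0$ | 5 | all | none | 3 |
| $\Phi_1$ | 13 | all | none | 7 |

A *separator* $\mathbf 2$ is a long run of value $2$. Define
$$s_p=\mathbf 2\,S_{p_1}\,\mathbf 2\cdots\mathbf 2\,S_{p_k}\,\mathbf 2,\qquad \phi_q=\mathbf 2\,\Phi_{q_1}\,\mathbf 2\cdots\mathbf 2\,\Phi_{q_k}\,\mathbf 2.$$
Each has at most $15rk\le N$ samples, and we lengthen its last separator to reach $N+1$ samples. Separators are numbered $0,\dots,k$, and all count as long runs. Let $u_m(p)$ be the marker of block $m$ in $s_p$, and let $v_n(q)$ be the marker of block $n$ in $\phi_q$.

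Both $S_0$ and $S_1$ match $\Phi_1$ run by run at no cost. To match either with $\Phi_0$, pair the five long runs in order and send the eight short runs to the adjacent end sample of $\Phi_0$. This costs $4$. The cost vanishes if the four short zeros are changed to ones. This proves part 1.

**Step 2: A cheap path pairs most blocks.** Fix a warping path $\gamma$ for $s_p$ and $\phi_q$. A run of $s_p$ *meets* a run of $\phi_q$ if they have the same value and $\gamma$ has a cell in their product. A long run is *lost* if it meets no run. Let $\lambda(\gamma)$ be the number of lost runs in the two signals together.

One of the signals has at least $\lambda(\gamma)/2$ lost runs, and each of their samples costs at least $1$. So $\gamma$ costs at least $r\lambda(\gamma)/2$. In particular, a cost of at most $N/12000\le rk/400$ forces $\lambda(\gamma)\le k/200$.

Call $(p,q)$ *good* if some path with $\lambda(\gamma)\le k/200$ follows $\Gamma(\mu,\nu)$ within $w$, for some $\mu\in\mathcal L(s_p)$ and $\nu\in\mathcal L(\phi_q)$. It suffices to prove that, for independent uniform $p$ and $q$,
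$$\Pr[(p,q)\text{ is good}]\le L^2e^{-0.03k}.\tag{1}$$

A pair $(m,n)$ of block numbers is *clean* if separators $m-1$ and $m$ of $s_p$ meet separators $n-1$ and $n$ of $\phi_q$, respectively, and neither block has a lost run.

**Claim 1** (proved below). *There are at least $k-2\lambda(\gamma)$ clean pairs forming a sequence that is strictly increasing in both coordinates.*

**Step 3: A clean pair tests equality of two bits.** Let $(m,n)$ be clean. By monotonicity of $\gamma$, the runs of either block can meet only runs of the other block.

For a sequence of consecutive long runs in one block, choose a partner that each meets. The partners occur in non-decreasing order. They are strictly increasing because consecutive values differ. This determines the partners:

- If $q_n=1$, the 13 runs of $\Phi_1$ meet the 13 runs of $S_{p_m}$ in order.
- If $q_n=0$, the five long runs of $S_{p_m}$ meet the five runs of $\Phi_0$ in order.

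Write $u=u_m(p)$ and $v=v_n(q)$. Then $\gamma$ contains a cell $(i,j)$ as follows.

| $(p_m,q_n)$ | Runs containing $i$ and $j$ | Position |
|---|---|---|
| $(0,0)$ | 4 and 4 | $i<u,\ j>v$ |
| $(1,1)$ | 8 and 8 | $i<u,\ j>v$ |
| $(0,1)$ | 6 and 6 | $i>u,\ j<v$ |
| $(1,0)$ | 10 and 2 | $i>u,\ j<v$ |

The indices $i$ and $j$ lie outside the marked runs. Hence $|i-u|$ and $|j-v|$ are at least $(r+1)/2>w$. If $\gamma$ follows $\Gamma(\mu,\nu)$ within $w$, some point of the curve therefore satisfies the same strict inequalities. Lemma 6.1(a) gives
$$F_\mu(u_m(p))\ge F_\nu(v_n(q))\iff p_m=q_n.\tag{2}$$

**Step 4: Counting.** Condition (2) is an instance of the two-player game of Clauser, Horne, Shimony and Holt [10], with answers combined by comparison in place of parity. We need a parallel repetition bound for it, in the spirit of [11]. Since $p$ and $q$ are independent, the rectangle count of Kővári, Sós and Turán [12] suffices.

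Number the entries of every list from $1$ to $L$, with repetitions if needed. Put $t=k-\lfloor k/100\rfloor$. Fix two list positions and two sequences $m_1<\dots<m_t$ and $n_1<\dots<n_t$ in $\{1,\dots,k\}$. The list positions select a measure $\mu$ depending only on $p$ and a measure $\nu$ depending only on $q$.

Let $E$ be the set of $(p,q)$ for which (2) holds at all the pairs $(m_h,n_h)$. By Claim 1 and Step 3, every good pair belongs to one of these sets $E$.

Suppose that $\{p,p'\}\times\{q,q'\}\subseteq E$, and that for some $(m,n)=(m_h,n_h)$ we have both $p_m\ne p'_m$ and $q_n\ne q'_n$. After exchanging $q$ and $q'$ if necessary, $p_m=q_n$ and $p'_m=q'_n$. Denote the two numbers compared in (2) by $U(p)$ and $V(q)$. Then
$$U(p)\ge V(q)>U(p')\ge V(q')>U(p),$$
a contradiction.

Thus, if $p$ and $p'$ differ at $D$ of the coordinates $m_h$, all $q$ with $(p,q),(p',q)\in E$ agree at the corresponding $D$ coordinates $n_h$. Such $q$ have probability at most $2^{-D}$. For independent uniform $p,p',q$, the Cauchy–Schwarz inequality gives
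$$\Pr[E]^2\le\Pr[(p,q)\in E,\ (p',q)\in E]\le\mathbb E\,2^{-D}=(3/4)^t.$$

A union bound over the list positions and the two sequences yields
$$\Pr[(p,q)\text{ is good}]\le L^2\binom{k}{\lfloor k/100\rfloor}^2(3/4)^{t/2}\le L^2(100e)^{0.02k}(3/4)^{0.495k}.$$
Since $0.02\ln(100e)<0.1122$ and $0.495\ln(4/3)>0.1423$, this proves (1). ∎

*Proof of Claim 1.* List the pairs of separators that meet, in their order along $\gamma$. The list starts at $(0,0)$ and ends at $(k,k)$.

For consecutive entries $(m,n)$ and $(m',n')$, let $\ell$ count the lost runs strictly between separators $m$ and $m'$ of $s_p$, or strictly between separators $n$ and $n'$ of $\phi_q$. These counts sum to at most $\lambda(\gamma)$.

Every skipped separator is lost, so $m'-m\le\ell+1$ and $n'-n\le\ell+1$. If $m'=m$ or $n'=n$, then a whole block is matched to a single separator, and so $\ell\ge1$.

Hence $\ell=0$ implies that $(m',n')=(m+1,n+1)$ is clean, while $\ell\ge1$ implies $m'-m\le2\ell$. The increments $m'-m$ sum to $k$, so at least $k-2\lambda(\gamma)$ steps have $\ell=0$. ∎

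### 5.2 One transport map

Here and in Section 5.3, let $\delta=DTW(s,\phi)$. Let $(i_t,j_t)_{t=0}^T$ be an optimal path, with cell costs $e_t$.

*Proof of Theorem 3.3.1.* Let $a(i)=\sum_{l=1}^i|s(l)-s(l-1)|$, and define $b$ from $\phi$ in the same way. If $F$ and $G$ are the distribution functions of $\sigma_s$ and $\sigma_\phi$, then $a=a(N)F$ and $b=b(N)G$.

Put $o_t=a(i_t)-b(j_t)$. Then $o_0=0$, and the triangle inequality gives
$$\sum_{t=1}^T|o_t-o_{t-1}|\le\sum_{t=1}^T(e_{t-1}+e_t)\le2\delta.\tag{3}$$

Given $i$, choose $t$ with $i_t=i$. Then
$$b(N)\big(F(i)-G(j_t)\big)=o_t-F(i)\,o_T=(1-F(i))\,o_t-F(i)(o_T-o_t).$$
By (3), this has absolute value at most $2\delta$.

Let $I,J$ be the maps of Lemma 6.1(c). Since $J(i)$ minimizes $|F(i)-G(\cdot)|$, we get $|b(J(i))-b(j_t)|\le4\delta$. Therefore $|s(i)-\phi(J(i))|\le e_t+4\delta$.

Summing over $i$ gives at most $(4N+5)\delta$. The cells $(I(j),j)$ obey the same bound. Together these cells form a warping path that follows the transport curve within $1$. ∎

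### 5.3 Many transport maps

*Proof of Theorem 3.3.2.*

**Step 1: The lists.** Put $n=\lceil(N+1)/k\rceil$ and $Q=\lfloor N/n\rfloor$, so that $1\le Q\le k-1$. We use two systems of *cuts* in $[0,N]$:
$$\{hn-\tfrac23:1\le h\le Q\}\qquad\text{and}\qquad\{hn-\tfrac13:1\le h\le Q\}.$$
Each system divides $[0,N]$ into $Q+1$ *windows*, and each window contains at most $n$ integers.

For a signal $s$ and a scale $\theta>0$, the *base measure* spreads the mass
$$\min\{|s(i)-s(i-1)|/\theta,\ 100\}$$
uniformly over each edge $[i-1,i]$. Let $a_\theta(x)$ be the base mass of $[0,x]$.

A *clock* for $s$ is a non-decreasing function $A$ on $\{0,\dots,N\}$, with $A(0)=0$, of the form
$$A(i)=\min\{a_\theta(i)+P_h,\ a_\theta(c_h)+P'_h\}\qquad(i\text{ in window }h).\tag{4}$$
Here the windows come from one of the two systems, and $c_h$ is the right end of window $h$. We require that $P_1=0$ and that the real sequence $P_1,P'_1,\dots,P_{Q+1},P'_{Q+1}$ have total variation at most $20$.

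The *type* of such a representation records the system of cuts, the integer $\lfloor ka_\theta(N)\rfloor$, and all the integers $\lfloor kP_h\rfloor$ and $\lfloor kP'_h\rfloor$.

Every edge mass is non-increasing in $\theta$, so $\sup_x|a_\theta(x)-a_{\theta'}(x)|=|a_\theta(N)-a_{\theta'}(N)|$. Consequently, two clocks of the same type differ by at most $2/k$ at every integer.

For each type that occurs, select one clock $A^\circ$. Put into $\mathcal L(s)$ the measure whose distribution function $F$ linearly interpolates $A^\circ/A^\circ(N)$, or the uniform measure if $A^\circ(N)=0$. Also include $\sigma_s$. All these measures are atomless. Since $A^\circ=A^\circ(N)F$ at the integers, every clock $A$ has a list entry satisfying
$$|A(N)F(i)-A(i)|\le4/k\qquad(0\le i\le N).\tag{5}$$

We now count the types. The sequence $\lfloor kP_1\rfloor,\lfloor kP'_1\rfloor,\dots$ starts at $0$. It has at most $2k$ increments, whose absolute values sum to at most $22k$. There are at most $2^{2k}\binom{24k}{2k}\le2^{26k}$ such sequences. Thus
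$$L\le2(100Nk+1)2^{26k}+1\le2^{31k}N.$$

**Step 2: Two clocks fitted to an optimal path.** If $\delta=0$, Theorem 3.3.1 applies. Otherwise fix any $\theta\in[\delta,2\delta]$, and let $a,b$ be the cumulative base masses of $s,\phi$ at this scale. Use the first system of cuts for $s$ and the second for $\phi$.

Let $\Pi$ be the polygon through the cells of the optimal path. The function $a(x)-b(y)$ is affine on each step of $\Pi$. The function $\min\{|z-z'|/\theta,100\}$ is a metric bounded by $|z-z'|/\theta$. So the argument for (3) shows that $a(x)-b(y)$ has total variation at most $2\delta/\theta\le2$ along $\Pi$.

Draw a vertical line at each $s$-cut and a horizontal line at each $\phi$-cut. The polygon meets each line exactly once. It never meets two lines at the same point, because the cuts are non-integers and the two systems have different fractional parts. The crossings split $\Pi$ into $2Q+1<2k$ *arcs*.

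For arc $m$, let $X_m,Y_m$ be its two projections, and let $\alpha_m,\beta_m$ be their base masses. Let $V_m$ be the variation of $a(x)-b(y)$ on the arc. Then
$$|\alpha_m-\beta_m|\le V_m,\qquad\sum_mV_m\le2.$$

We modify the base measures on $X_m$ and $Y_m$ to obtain measures $\mu_m$ and $\nu_m$ of equal mass. There are three kinds of arc.

- A *turn* has one end on an $s$-cut and the other on a $\phi$-cut. Add an atom to each measure, at its own cut, so that both masses become $\max\{\alpha_m,\beta_m\}+9/k$.
- An *$s$-arc* has no end on a $\phi$-cut, so $X_m$ is a whole window. Leave the measure on $Y_m$ unchanged. If $\alpha_m<\beta_m$, add an atom of mass $\beta_m-\alpha_m$ at an $s$-cut bounding $X_m$. If $\alpha_m>\beta_m$, delete the rightmost $\alpha_m-\beta_m$ of mass from $X_m$.
- A *$\phi$-arc* has no end on an $s$-cut. Treat it symmetrically.

Define $A(i)=\sum_m\mu_m([0,i])$ and $B(j)=\sum_m\nu_m([0,j])$. Let $z_m$ be the common total mass of the first $m$ arcs. Then $A(N)=B(N)=:Z$. At least one arc is a turn, so $Z>0$.

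The function $A$ has the form (4). Indeed, take $P_h$ to be the mass of the atoms at the first $h-1$ cuts minus the mass deleted from the first $h-1$ windows. Take $P_h-P'_h$ to be the mass deleted from window $h$. The total variation of this sequence is at most $\sum_m(V_m+9/k)\le20$.

Hence $A$ is a clock for $s$, and likewise $B$ is a clock for $\phi$. By (5), the two lists contain measures whose distribution functions $F$ and $G$ satisfy
$$|ZF(i)-A(i)|\le4/k,\qquad|ZG(j)-B(j)|\le4/k\tag{6}$$
at all integers.

No atom is located at an integer. For a cell $(i,j)$ on arc $m$, we therefore have $A(i)=z_{m-1}+\mu_m([0,i])$ and $B(j)=z_{m-1}+\nu_m([0,j])$. The base contributions to these two expressions differ by at most $V_m$. The modifications differ by at most $V_m+9/k$. Thus
$$z_{m-1}\le A(i),B(j)\le z_m,\qquad|A(i)-B(j)|\le2V_m+9/k.\tag{7}$$

**Step 3: The error at one sample.** Apply Lemma 6.1(c) to $F$ and $G$. Let $W_h$ be the sum of $V_m$ over the arcs above window $h$ of $s$, so that $\sum_hW_h\le2$.

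Fix an integer $i$ in window $h$. Choose a cell $(i,j^*)$ of the optimal path, say on arc $m$, and put $j=J(i)$. By (6) and (7),
$$Z|F(i)-G(j)|\le Z|F(i)-G(j^*)|\le2W_h+17/k.$$
Using (6) once more,
$$|B(j)-B(j^*)|\le4W_h+42/k.\tag{8}$$

To pass from $B$ back to $b$, we must control the deleted mass. This is the purpose of the extra mass $9/k$ at the turns. Let $K$ be the interval between $j$ and $j^*$, and let $\kappa=|b(j)-b(j^*)|$ be its base mass.

**Claim 2** (proved below). *The mass deleted from $K$ is at most $W_h+\frac23\kappa$.*

It follows that $|B(j)-B(j^*)|\ge\kappa/3-W_h$. Together with (8), this gives
$$\kappa\le15W_h+126/k\le93.$$
Since $\kappa<100$, no edge mass in $K$ was truncated. Therefore
$$|\phi(j)-\phi(j^*)|\le\theta\kappa\le2\delta\,(15W_h+126/k).$$

**Step 4: Summation.** Each window contains at most $n\le2(N+1)/k$ integers. Hence
$$\sum_i|s(i)-\phi(J(i))|\le\delta+2\delta\Big(30n+\frac{126(N+1)}k\Big)\le\delta+\frac{372(N+1)}k\,\delta.$$
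Exchanging the roles of the signals gives the same bound for the cells $(I(j),j)$. Since $2\le k\le N$, the path of Lemma 6.1(c) costs at most $1200N\delta/k$.

**Step 5: Integer signals.** Suppose that the values lie in $\{0,\dots,R\}$. If $\delta\ge kR$, every path costs at most $(2N+1)R\le3N\delta/k$.

If $0<\delta<kR$, then $\delta\ge1$, and $\theta$ can be chosen among the powers of two in $[1,2kR]$. Allow only these scales, and let the type record $\theta$ in place of $\lfloor ka_\theta(N)\rfloor$. Then
$$L\le2\log_2(4kR)\,2^{26k}+1\le2^{31k}\log_2(2R).\qquad∎$$

*Proof of Claim 2.* Mass is deleted from the base measure of $\phi$ only on $\phi$-arcs. Those above window $h$ delete at most $W_h$ in total.

Suppose that some later window has a $\phi$-arc above it, and take the first such window. Its first arc $m'$ starts on an $s$-cut and is not the only arc above that window. So $m'$ is a turn ending on a $\phi$-cut $y^+$, and $m'>m$.

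All deletions belonging to windows after $h$ lie in $[y^+,N]$, and $j^*\le y^+$. Moreover,
$$B(\lceil y^+\rceil)\ge z_{m'}\ge z_m+9/k\ge A(i)+9/k.$$
By (6), $G(\lceil y^+\rceil)>F(i)$. Lemma 6.1(c) then gives $j\le\lceil y^+\rceil$. Within $K$, these deletions are thus confined to $[y^+,\lceil y^+\rceil]$.

Similarly, suppose that some earlier window has a $\phi$-arc above it, and take the last such window. Its last arc $m''<m$ is a turn starting on a $\phi$-cut $y^-\le j^*$. We have
$$B(\lfloor y^-\rfloor)\le z_{m''-1}\le z_{m-1}-9/k\le A(i)-9/k,$$
so $j\ge\lfloor y^-\rfloor$. Within $K$, the deletions belonging to windows before $h$ are confined to $[\lfloor y^-\rfloor,y^-]$.

Each of these two intervals is at most two thirds of an edge. If both occur, then $y^-<y^+$, so they lie in different edges. Since $K$ is a union of edges and the base measure is uniform on each edge, they carry at most $\frac23\kappa$ of the mass of $K$. ∎

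### 5.4 Wide bands

*Proof of Proposition 3.3.3.* Consider the sequences $0=\hat x_0\le\dots\le\hat x_k=N$ of multiples of $N/k$. There are at most $4^k$ of them. To each, associate the measure that spreads mass $1/k$ uniformly over each $[\hat x_{h-1},\hat x_h]$, as an atom if the interval is a point. Give this list to every signal.

On the polygon of an optimal path, let $(x_h,y_h)$ be the point with $x_h+y_h=2Nh/k$, for $0\le h\le k$. Round both coordinates down to multiples of $N/k$. This gives two sequences $\hat x,\hat y$ and hence two listed measures $\mu,\nu$.

Fix $h\ge1$. For $x<\hat x_h$, we have $F_\mu(x)<h/k\le F_\nu(\hat y_h)$, so $g(\hat x_h-)\le\hat y_h$. For $y<\hat y_h$, we have $F_\nu(y)<h/k\le F_\mu(\hat x_h)$, so $g(\hat x_h)\ge\hat y_h$. Thus $(\hat x_h,\hat y_h)\in\Gamma(\mu,\nu)$, and this also holds for $h=0$.

Every cell of the optimal path is within $N/k$ of some $(x_h,y_h)$. It is therefore within $2N/k$ of the transport curve. ∎

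### 5.5 The optimal factor and classification

For $k=\lceil100\ln2L\rceil$, we have $L^2e^{-0.03k}\le1/(8L)<1$. So whenever $1\le w\le N/(30k)$, inequality (1) provides a pair $(p,q)$ that is not good.

*Proof of Theorem 4.1.* Since $k\le102\ln2L$, such a pair exists in the range of part 1 if $c$ is small enough. It has $DTW\le4k$ and $d_{\mathcal L,w}>N/12000$, which proves part 1.

For part 2, note that $d_{\mathcal L,w}\le d_{\mathcal L,1}$, and put $k'=\lfloor(\log_2L)/62\rfloor$. If $k'<2$, then $L$ is bounded by an absolute constant and Theorem 3.3.1 suffices. Otherwise $2\le k'\le N$, because $\ln2L\le cN$, and $2^{31k'}\le\sqrt L$. In each listed case, the rule of Theorem 3.3.2 with parameter $k'$ then has at most $L$ entries per signal.

For part 3, if $L\ge4$, apply Proposition 3.3.3 with parameter $\lfloor\log_4L\rfloor$. If $L<4$ and $C$ is large, then $w\ge N$ and the band contains every cell. ∎

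*Proof of Corollary 4.2.* Take $k=\lceil100\ln2L\rceil$, $w=1$ and $N=15kr$ with an integer $r\ge3$. Rescaling time turns the given assignment into an $L$-list rule. Let $s=s_p$ and $\phi=\phi_q$ for a pair that is not good. Both interpolants have $O(k)$ linear pieces, and their slopes on $[0,N]$ are at most $1$ in absolute value.

On each step of an optimal DTW polygon, the mean mismatch is at most $(e_{t-1}+e_t)/2$. After rescaling, the step has $\ell_1$-length at most $2/N$. So $CDTW(s,\phi)\le2\,DTW(s,\phi)/N\le8k/N$, which is at most $\varepsilon$ for large $r$.

Now round any of the transport curves as in Lemma 6.1(b). The resulting path has more than $k/200$ lost runs.

Let $(x,y)$ be on the curve, with $x$ in the interval spanned by a lost run of $s$. If $j$ is the rounding of $y$, then $|s(x)-\phi(j)|\ge1$ and $|\phi(y)-\phi(j)|\le\frac12$. The run therefore contributes at least $(r-1)/2$ to the integral in $dx$. Each lost run of $\phi$ contributes as much to the integral in $dy$. After rescaling, the total is at least
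$$\frac k{200}\cdot\frac{r-1}{2N}=\frac{r-1}{6000\,r}\ge10^{-4}.\qquad∎$$

*Proof of Corollary 4.3.* Let $s=s_p$ and $\phi=\phi_q$ for a pair that is not good, and put $\psi=s+1/40000$. The signals $\phi$ and $\psi$ have different ranges, so their atomic classes differ.

Every cell costs at least $1/40000$ for the pair $(s,\psi)$. Hence $DTW(s,\psi)\ge(N+1)/40000$.

Since $\sigma_\psi=\sigma_s$, Lemma 6.1(c) gives a path all of whose cells satisfy $F_{\sigma_s}(i)=F_{\sigma_s}(j)$, and hence $s(i)=s(j)$. Therefore
$$d_{\mathcal L,w}(s,\psi)\le\frac{2N+1}{40000}<\frac N{12000}<d_{\mathcal L,w}(s,\phi).$$
The remaining assertions are part 1 of Theorem 3.2.1. ∎

## 6 Appendix: Transport Curves and Warping Paths

**Lemma 6.1.** *Let $\Gamma=\Gamma(\mu,\nu)$, $F=F_\mu$ and $G=F_\nu$.*

*(a) Let $u,v\in[0,N]$ and $(x,y)\in\Gamma$. If $x<u$ and $y>v$, then $F(u)\ge G(v)$. If $x>u$ and $y<v$, then $F(u)<G(v)$.*

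*(b) Rounding both coordinates of all points of $\Gamma$ to the nearest integer, with halves rounded down, gives a warping path.*

*(c) Suppose that $\mu$ and $\nu$ have no atoms. There are maps $I,J$ from $\{0,\dots,N\}$ to itself such that the cells $(i,J(i))$ and $(I(j),j)$ together form a warping path that follows $\Gamma$ within $1$. Moreover:*

- *$J(i)$ minimizes $|F(i)-G(j)|$ over the integers $j$;*
- *$G(j)>F(i)$ implies $J(i)\le j$, and $G(j)<F(i)$ implies $J(i)\ge j$.*

*The symmetric statements hold for $I$.*

*Proof.* (a) In the first case, $g(u)\ge g(x+)\ge y>v$. So $v$ is not in the set $\{G>F(u)\}$, whose infimum is $g(u)$. In the second case, $g(u)\le g(x-)\le y<v$. That set then contains a point below $v$, and hence contains $v$.

(b) The curve $\Gamma$ is a chain in the coordinatewise order, and it projects onto $[0,N]$ in both coordinates. Its rounding is therefore a chain of cells meeting every row and every column. Any such chain is a warping path.

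(c) Continuity gives $G(G^\dagger(u))=u$ on $[0,1]$, so $G\circ g=F$. Taking one-sided limits shows that $F(x)=G(y)$ on all of $\Gamma$.

Let $\pi_G(y)$ be whichever of $\lfloor y\rfloor$ and $\lceil y\rceil$ has $G$-value closer to $G(y)$, with the floor chosen in a tie. Define $\pi_F$ likewise. Both maps are non-decreasing and fix the integers.

For all integers $i$ and $j$, choose points $(i,y_i)$ and $(x_j,j)$ on $\Gamma$. Set $J(i)=\pi_G(y_i)$ and $I(j)=\pi_F(x_j)$. The resulting cells are the images of the chosen points under $(\pi_F,\pi_G)$. They form a chain that meets every row and column and lies within distance $1$ of $\Gamma$. The two listed properties follow from $G(y_i)=F(i)$ and the monotonicity of $G$. ∎
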